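# What a Gate Is Worth: scaling slopes of shallow GLUs and MLPs below saturation on Gaussian-like data

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth functions of one variable, the error of a shallow ReLU MLP with $P$ parameters saturates at $P^{-2}$, and that of a ReLU-gated GLU at $P^{-3}$. Measured slopes are usually much smaller, so the practical question is whether a gate can change the slope below saturation. We answer it for best approximation by one hidden layer with unrestricted weights. The targets are bounded, the dimension is $d\ge2$, and the input density belongs to a light-tailed class that contains every nondegenerate Gaussian.

Let $\alpha_k$ be the RMSE slope of neurons with $k$ factors, capped at $k+1$. We give a formula for $\alpha_k$ for every target and determine all the sequences that occur. Either every slope is zero, or $1/\alpha_k=I(1/(k+1))$ for a convex, nondecreasing, 1-Lipschitz function with $I(s)\ge s$. Every such function is attained. In particular $0\le 1/\alpha_{\rm MLP}-1/\alpha_{\rm GLU}\le 1/6$, and a gate can strictly improve an arbitrarily small positive slope. With SiLU or GELU activations and polynomially bounded weights, a gate never changes the slope.

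## 1 Introduction

GLUs (Dauphin et al., 2017; Shazeer, 2020) have largely replaced MLPs in language models. Queiruga (2026) proposed an explanation from numerical analysis. An MLP is a linear spline and a GLU is a quadratic one, so in one dimension their errors fall as $P^{-2}$ and $P^{-3}$. That paper adds a third factor to obtain the Gated Quadratic Unit (GQU). It also predicts that in higher dimensions the slopes shrink while the GLU stays ahead.

All three architectures are *networks of order $k$*,

$$y(x)=D_0+\sum_{i=1}^n D_i\,\mathrm{relu}(G_ix+g_i)\prod_{l=1}^{k-1}(U_{il}x+u_{il}),\qquad x\in\mathbb R^d, \tag{1}$$

with $k=1,2,3$ for the MLP, GLU and GQU. For an input density $\rho$ and a target $f$, let $L_k(n)$ be the infimum of the RMSE $\|f-y\|_\rho=\|f-y\|_{L^2(\rho)}$ over all weights in (1). Since $P$ is proportional to $n$, the scaling slope, capped at saturation, is

$$\alpha_k(f)=\min\Big\{k+1,\ \liminf_{n\to\infty}\frac{-\log L_k(n)}{\log n}\Big\}.$$

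We assume that $\rho=e^{-V}$ with $V$ continuous, and that for some $q>0$ and $C\ge1$,

$$C^{-1}|x|^q-C\le V(x)\le C|x|^q+C,\qquad \sup_{|h|\le1}|V(x+h)-V(x)|=o(|x|^q)\ \text{ as }|x|\to\infty. \tag{2}$$

This covers nondegenerate Gaussians, their finite mixtures, and products of Laplace or logistic densities.

**Theorem 1.** *Let $d\ge2$ and let $\rho$ satisfy (2). Call $I:[0,\frac12]\to\mathbb R$ a profile if it is convex, nondecreasing and 1-Lipschitz, and $I(s)\ge s$.*

*(a) For every bounded measurable $f$, either $\alpha_k(f)=0$ for all $k$, or there is a profile $I$ with*

$$\frac1{\alpha_k(f)}=I\Big(\frac1{k+1}\Big)\qquad\text{for all }k\ge1. \tag{3}$$

*(b) For every profile $I$, some bounded $C^\infty$ target satisfies (3).*

The positive pairs of capped slopes that occur are therefore exactly those with

$$\alpha_{\rm MLP}\le2,\qquad 0\le\frac1{\alpha_{\rm MLP}}-\frac1{\alpha_{\rm GLU}}\le\frac16 .$$

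At every positive MLP slope there are targets on which the GLU is strictly steeper, and targets on which it is not. The pair $(2/d,3/d)$ never occurs in this setting.

The mechanism is cancellation. A neuron that fits a feature in a rarely visited region also bends the network along the rest of its hyperplane, which may cross the bulk of the data. Other neurons must cancel it there. We show that $M$ neurons of order $k$ can suppress this unwanted part by a factor of about $M^{k+1}$, and no more. The polynomial order thus sets the price of rare features, however rough the target is.

## 2 Background

Empirical scaling laws fit a power of $P$ to the loss (Hoffmann et al., 2022). Hestness et al. (2017) reported that changes of architecture seemed to move the prefactor and leave the exponent alone. Hutter (2021) and Michaud et al. (2023) derive exponents from the frequencies of rare features. Recent theory for gating concerns kernel conditioning (Lyu et al., 2026) and tensor rank (Arefin et al., 2026).

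In one dimension, shallow networks are free-knot splines, whose rates are characterized by Besov smoothness (Petrushev, 1988; DeVore, 1998). In higher dimensions most results concern the worst case over a class on a bounded domain. For Sobolev smoothness $s\le k+(d+1)/2$, ReLU$^k$ networks have the exponent $s/d$, which does not involve $k$ (Petrushev, 1998; Mao, Siegel and Xu, 2024).

Comparing architectures on an individual target requires an inverse theorem. DeVore, Nowak, Parhi and Siegel (2023) stress the difficulty of this problem for $d\ge2$, and show that neurons should be weighted by the position of their hyperplanes. The inverse theorems of Liu, Mao and Xu (2026) concern prescribed, well-separated hyperplanes. Here the hyperplanes are free and the weights are unrestricted.

Our coordinates are a windowed form of the ridgelet transform of Candès (1999, 2003). Donoho (2001) proved that ridge functions have sparse ridgelet expansions. We also use the Jackson–Bernstein scheme (DeVore, 1998), interpolation with a change of weight (Stein and Weiss, 1958), and stratified sampling in the manner of Makovoz (1996). The limit on cancellation is an inequality in the spirit of Turán's power sum method (Turán, 1984).

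## 3 Theoretical Derivation of the Slopes

Write $r=k+1$ and $\tau(\alpha)=(\alpha+\frac12)^{-1}$, and assume $\|f\|_\infty\le1$. Inner products and unmarked $L^2$ norms use Lebesgue measure, and $\hat g(\zeta)=\int g(x)e^{-i\zeta\cdot x}dx$. In any dimension, $\kappa$ is a smooth radial cutoff with values in $[0,1]$, equal to 1 on $B(0,1)$ and supported in $B(0,2)$.

**Plates.** Fix a real $\chi\in C_c^\infty(B(0,d))$ whose translates $\chi_m=\chi(\cdot-m)$, $m\in\mathbb Z^d$, satisfy $\sum_m\chi_m^2=1$. Fix a smooth, real, even $\varpi$ supported in $\{\frac12\le|\sigma|\le2\}$ with $\sum_{j\in\mathbb Z}\varpi(2^{-j}\sigma)^2=1$ for $\sigma\neq0$. Let $\Delta_j$ be the Fourier multiplier $\varpi(2^{-j}|\zeta|)$, and put $\hat\psi(\sigma)=c_d|\sigma|^{(d-1)/2}\varpi(\sigma)$.

For $j\ge1$ and $(\omega,p)\in Z=S^{d-1}\times\mathbb R$, define the *plate*

$$h_{m,j,\omega,p}(x)=\chi_m(x)\,2^{j/2}\psi\big(2^j(\omega\cdot(x-m)-p)\big).$$

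It is concentrated on a piece of hyperplane near $m$, with thickness $2^{-j}$. For a suitable $c_d$, Plancherel's theorem in $p$ and polar coordinates give

$$2^{jd}\!\int_Z|\langle g,h_{m,j,\omega,p}\rangle|^2=\|\Delta_j(\chi_mg)\|_2^2,\qquad 2^{jd}\!\int_Z\langle g,h_{m,j,\omega,p}\rangle h_{m,j,\omega,p}=\chi_m\Delta_j^2(\chi_mg). \tag{4}$$

Let $\mathcal Q_j$ be the Voronoi partition of $Z$ for a maximal $2^{-j}$-separated set of centers $(\omega_Q,p_Q)$. For $Q\in\mathcal Q_j$ set

$$c_{m,Q}(g)=\sup_{(\omega,p)\in Q}|\langle g,h_{m,j,\omega,p}\rangle|.$$

These coefficients satisfy

$$\sum_{Q\in\mathcal Q_j}c_{m,Q}(g)^2\lesssim\sum_{|\beta|\le d}\int_{2^{j-1}\le|\zeta|\le2^{j+1}}\big|[(x-m)^\beta\chi_mg]^\wedge\big|^2,\qquad \sum_{j,Q}c_{m,Q}(g)^2\lesssim\|g\|^2_{L^2(B(m,d))}. \tag{5}$$

To see this, apply the Sobolev inequality at scale $2^{-j}$ around each cell. A derivative in $(\omega,p)$, multiplied by $2^{-j}$, differentiates $\psi$ and may multiply $g$ by a coordinate of $x-m$. The computation behind (4) then applies to each term.

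The decay of $\psi$ also gives, for every $A$,

$$c_{m,Q}(g)\lesssim2^{-j/2}\|g\|_\infty,\qquad c_{m,Q}(g)\lesssim_A(2^j|p_Q|)^{-A}\|g\|_{L^2(B(m,d))}\ \text{ if }|p_Q|>d+2. \tag{6}$$

**The slope formula.** Let $H_{m,Q}=\{x:\omega_Q\cdot(x-m)=p_Q\}$, and let $V_{m,Q}$ be the minimum of $V$ on $H_{m,Q}\cup\{m\}$. Each coefficient has a *value* and a *leak*,

$$v_{m,Q}=c_{m,Q}\,e^{-V(m)/2},\qquad \ell_{m,Q}=c_{m,Q}\,e^{-V_{m,Q}/2}.$$

The value uses the density where the plate sits. The leak uses the largest density that its hyperplane meets. We have $v\le\ell\lesssim c$.

**Theorem 2.** *Let $d\ge2$, let $\rho$ satisfy (2), and let $f$ be bounded and measurable. With $r=k+1$ and $\sup\emptyset=0$,*

$$\alpha_k(f)=\sup\Big\{0<\alpha<r:\ \sum_{m,j,Q}\Big(v_{m,Q}(f)^{1-\alpha/r}\,\ell_{m,Q}(f)^{\alpha/r}\Big)^{\tau(\alpha)}<\infty\Big\}. \tag{7}$$

The rest of this section proves the theorem, using one estimate from Appendix A.

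**Conventions.** We let $n\to\infty$ with a small $\varepsilon>0$ and a large $B$ fixed, and put

$$\Lambda=n^\varepsilon,\qquad R=(B\log n)^{1/q}.$$

We write $X\lessapprox Y$ for $X\le n^{o(1)}Y$. The exponent in $\Lambda^C$ depends only on $d$ and $k$.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. A smooth function is negligible on a set if each of its derivatives, times any fixed polynomial, is uniformly negligible there. Functions negligible on all of $\mathbb R^d$ remain so under the Fourier transform and under dilation by powers of $n$.

By (2), on a ball $B(0,O(R))$ we have $V\lesssim\log n$, and $V$ changes by $o(\log n)$ over bounded distances.

**Reduction to powers.** A *power network* has the form

$$y(x)=c_0+\sum_{i=1}^nc_i(\omega_i\cdot x-p_i)_+^k,\qquad(\omega_i,p_i)\in Z. \tag{8}$$

It is a special case of (1). Conversely, put $\tilde x=(x,1)$. For $W\in\mathbb R^{d+1}$ and $|\beta|=k-1$,

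$$\partial_W^\beta(W\cdot\tilde x)_+^k=k!\,\tilde x^\beta\,\mathrm{relu}(W\cdot\tilde x).$$

By finite differences and dominated convergence, each neuron of (1) is an $L^2(\rho)$ limit of power networks with $O(1)$ neurons. So both families have the same slope.

**Counting neurons.** For a threshold $\lambda>0$, define

$$N(\lambda)=\sum_{m,j,Q}\min\big\{(v_{m,Q}(f)/\lambda)^2,\ (\ell_{m,Q}(f)/\lambda)^{\tau(r)}\big\}.$$

Let $S(\alpha)$ be the series in (7), and put $\gamma=\alpha/r$. Since $1/\tau(\alpha)=(1-\gamma)/2+\gamma/\tau(r)$, the number $(v^{1-\gamma}\ell^\gamma/\lambda)^{\tau(\alpha)}$ is a weighted geometric mean of the two entries of the minimum. It therefore bounds the minimum, with equality at the threshold $\lambda_0$ where the entries agree. On $[\lambda_0,2\lambda_0]$ the minimum keeps at least a quarter of that value. Hence

$$N(\lambda)\le S(\alpha)\lambda^{-\tau(\alpha)},\qquad S(\alpha)\lesssim\int_0^\infty N(\lambda)\lambda^{\tau(\alpha)-1}d\lambda. \tag{9}$$

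**Parameter construction.** Suppose $0<\alpha<r$ and $S(\alpha)<\infty$. Put $\lambda=n^{-\alpha-1/2}$, so that $N(\lambda)\lesssim n$ and $\lambda^2N(\lambda)\lesssim n^{-2\alpha}$. We build a power network with $\lessapprox\Lambda^Cn$ neurons and error $\lessapprox\Lambda^Cn^{-\alpha}$. Letting $\varepsilon\to0$ then gives $\alpha_k\ge\alpha$.

It suffices to bound the error on $\Omega=B(0,(B'\log n)^{1/q})$ for a large $B'>B$. Indeed, the network will be bounded by $n^{C_1}(1+|x|)^k$ with $C_1$ independent of $B'$, so (2) controls the exterior. For large $B$ we may also discard $\sum_{|m|>R}\chi_m^2f$, whose norm in $L^2(\rho)$ is $O(n^{-r})$. By (4), what remains is

$$f_{\rm low}+\sum_{|m|\le R}\ \sum_{2^j\ge\Lambda^3}\ \sum_{Q\in\mathcal Q_j}f_{m,Q},\qquad f_{m,Q}=2^{jd}\int_Q\langle f,h_{m,j,\omega,p}\rangle h_{m,j,\omega,p}.$$

*Low frequencies.* The function $f_{\rm low}$ is supported in $B(0,R+d)$ and satisfies $|\partial^\beta f_{\rm low}|\lesssim\Lambda^{3|\beta|}$. Expand it in a Fourier series on a cube of side $O(R)$ containing $2\Omega$. Frequencies above $\Lambda^4$ contribute negligibly. Replace each of the remaining $\lessapprox\Lambda^{4d}$ sinusoids by a bounded spline of degree $k$ with $O(n)$ equally spaced simple knots in its direction. The total error on $\Omega$ is $\lessapprox\Lambda^Cn^{-r}$.

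*Selection.* Keep $(m,Q)$ if $(\ell/\lambda)^{\tau(r)}<(v/\lambda)^2$, and assign it the budget $M=\lceil(\ell/\lambda)^{\tau(r)}\rceil$. A kept cell has $\ell\ge v>\lambda$. By (6), it has $2^j\lesssim\lambda^{-2}$ and, for large $n$, $|p_Q|\le d+2$. Since $2-2r\tau(r)=\tau(r)$,

$$\sum_{\rm kept}M\le2N(\lambda),\qquad \sum_{\rm kept}\ell^2M^{-2r}+\sum_{\rm dropped}v^2\le\lambda^2N(\lambda). \tag{10}$$

We have $|\langle f_{m,Q},g\rangle|\lesssim c_{m,Q}(f)c_{m,Q}(g)$. By (5) and duality in each window, the sum of the dropped terms has squared $L^2(\rho)$ norm $\lessapprox\sum_{\rm dropped}v^2\lesssim n^{-2\alpha}$.

*Directions.* For a kept cell, let $t=\omega_Q\cdot(x-m)-p_Q$, and let $z\in\mathbb R^{d-1}$ be the component of $x-m$ orthogonal to $\omega_Q$. Up to a negligible function,

$$f_{m,Q}=c_{m,Q}\,2^{j/2}\Psi(2^jt,z).$$

Here $\Psi(u,z)$ lies in a bounded set of Schwartz functions and vanishes for $|z|>d$. Its frequencies in $u$ lie in $\frac15\le|\xi|\le4$; the negligible term comes from this frequency cutoff.

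For each $\xi$, expand in a Fourier series in $z$ with period $2\pi\Lambda/|\xi|$. For $|z|\le\Lambda$, and hence on $\Omega$, this gives

$$\Psi(u,z)=\sum_{\nu\in\mathbb Z^{d-1}}g_\nu(u+\nu\cdot z/\Lambda),\qquad\hat g_\nu(\xi)=\Big(\frac{|\xi|}{2\pi\Lambda}\Big)^{d-1}\hat\Psi(\xi,\xi\nu/\Lambda).$$

Every Schwartz seminorm of $g_\nu$ is $\lesssim_A(1+|\nu|/\Lambda)^{-A}$, so we keep only $|\nu|\le\Lambda^2$.

*Knots.* Draw $U$ uniformly from $[0,1]$, independently for each kept cell. Replace each $g=g_\nu$ by

$$g^U(u)=\frac1{M\,k!}\sum_{l\in\mathbb Z}g^{(r)}(b_l)(u-b_l)_+^k,\qquad b_l=\frac{l+U}M.$$

Taylor's formula gives $\mathbb E g^U=g$. Poisson summation gives

$$(g^U-g)^{(r)}=\sum_{l\ne0}g^{(r)}(u)e^{2\pi il(Mu-U)}.$$

The $l$-th term has frequencies within 4 of $2\pi lM$. Integrating $r\ge2$ times from $-\infty$ and summing over $l$ yields

$$|g^U(u)-g(u)|\lesssim_A M^{-r}(1+|u|)^{-A}.$$

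The resulting error in $f_{m,Q}$ has mean zero and $L^2(\Omega)$ norm $\lessapprox\Lambda^Cc_{m,Q}M^{-r}$. On $\Omega$ its values are negligible where $|t|\ge1$, because $2^j\ge\Lambda^3$ and $|\nu\cdot z|/\Lambda\lessapprox\Lambda$. Where $|t|\le1$ we have $\rho\lessapprox e^{-V_{m,Q}}$. Its weighted norm on $\Omega$ is thus $\lessapprox\Lambda^C\ell M^{-r}$, plus a negligible amount.

By independence and (10), some choice of shifts has total error $\lessapprox\Lambda^Cn^{-\alpha}$. Deleting the knots with $|b_l|>\Lambda$ changes the network negligibly on $\Omega$. It leaves $\lesssim\Lambda^C\sum M\lesssim\Lambda^Cn$ neurons, which completes the construction.

**Optimality.** The converse rests on the following limit on cancellation, proved in Appendix A.

**Proposition 3.** *Let $|m|\le R$ and $\Lambda^3\le2^j\le n^B$. Every power network $y$ with $n'$ neurons, $1\le n'\le2n$, satisfies*

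$$\Big(\sum_{Q\in\mathcal Q_j}\ell_{m,Q}(y)^{\tau(r)}\Big)^{1/\tau(r)}\lessapprox\Lambda^C(n')^r\|y\|_\rho,$$

*uniformly in $m$, $j$ and the weights.*

Let $0<\alpha<\alpha'<\alpha_k(f)$. Choose power networks $y_l$ with $2^l$ neurons and $\|f-y_l\|_\rho\lesssim2^{-l\alpha'}$, and set $y_{-1}=0$. Take $n=2^J$, $\lambda=n^{-\alpha'-1/2}$ and $B$ large. We claim that $N(\lambda)\lessapprox\Lambda^Cn$. Note that $\lambda^{-2}n^{-2\alpha'}=n$, and split the sum into four ranges.

1. *Far windows, $|m|>R$.* By (5) and (2), $\sum v^2\lesssim\sum_{|m|>R}e^{-V(m)}\lesssim n^{-2r}$. Only $\lessapprox1$ windows remain.

2. *Coarse scales, $2^j<\Lambda^3$.* By (6), $\sum(\ell/\lambda)^{\tau(r)}\lessapprox\Lambda^{3d}\lambda^{-\tau(r)}\le\Lambda^{3d}n$.

3. *Fine scales, $2^j>n^B$.* Let $\bar y$ be $y_J$ clipped to $[-1,1]$. Then $\|f-\bar y\|_\rho\lesssim n^{-\alpha'}$, so $\sum v(f-\bar y)^2\lessapprox n^{-2\alpha'}$. On every line, $\bar y$ has $O(n)$ monotone pieces. Each function $G=(x-m)^\beta\chi_m\bar y$ therefore satisfies $\|G(\cdot+h)-G\|_2^2\lesssim n|h|$, which implies $\int_{|\zeta|>T}|\hat G|^2\lesssim n/T$. By (5), $\sum v(\bar y)^2\lessapprox n^{1-B}\le n^{-2r}$ in this range.

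4. *The remaining $O(\log n)$ scales.* By (5), $\sum v(f-y_J)^2\lessapprox n^{-2\alpha'}$. Apply Proposition 3 to the differences $y_l-y_{l-1}$. Since $\tau(r)\le1$ and $\alpha'<r$,
$$\sum\ell(y_J)^{\tau(r)}\lessapprox\Lambda^C\sum_{l\le J}2^{l(r-\alpha')\tau(r)}\lesssim\Lambda^Cn\lambda^{\tau(r)}.$$
Now $c(f)\le2\max\{c(f-y_J),c(y_J)\}$, and doubling $c$ multiplies a term of $N$ by at most 4. So this range contributes $\lessapprox\Lambda^Cn$.

This proves the claim. As $\varepsilon$ is arbitrary and $N$ is monotone, $N(\lambda)\lesssim_\delta\lambda^{-\tau(\alpha')-\delta}$ for all $\lambda\le1$ and $\delta>0$. For $\lambda\ge1$ we have $N(\lambda)\lesssim\lambda^{-2}$. Since $\tau(\alpha')<\tau(\alpha)<2$, (9) gives $S(\alpha)<\infty$. Theorem 2 follows. ∎

## 4 Targets with Prescribed Scaling Slopes

We prove Theorem 1(b). The targets are wave packets placed far out in the tails, with crests that point back at the origin.

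Let $I$ be a profile. At each point $1/(k+1)$ choose a supporting line $s\mapsto u+u's$ with $0\le u'\le1$. Because $I(s)\ge s$, we have $0\le u\le I(0)$. List these lines as $(u_i,u_i')$, each one infinitely often, and replace $u_i'$ by $\max\{u_i',1/i\}$. Then

$$\limsup_{i\to\infty}\,(u_i+u_i'/r)=I(1/r)\qquad\text{for every integer }r\ge2. \tag{11}$$

Set $m_i=4di\,e_1$, $\delta_i=e^{-V(m_i)/(2u_i')}$ and $K_i=i\,\delta_i^{-u_i}$. Summing over sufficiently large $i$, define

$$f(x)=\sum_i\delta_i^{\,1-u_i'}\,\kappa(x-m_i)\cos(K_ix_2). \tag{12}$$

This function is smooth and bounded, and each window $\chi_m$ meets at most one packet. By (2), $i=\delta_i^{-o(1)}$, and every positive power of $\delta_i$ is summable.

Consider one packet $g=\kappa(x-m_i)\cos(Kx_2)$, with $K=K_i$, and the $O(1)$ windows that meet it. Write $\psi$ as a Fourier integral and integrate by parts. This gives

$$|\langle g,h_{m,j,\omega,p}\rangle|\lesssim_A2^{-j/2}(1+|p|)^{-A}\int_{2^{j-1}\le|\sigma|\le2^{j+1}}(1+|\sigma\omega-Ke_2|)^{-A}d\sigma .$$

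For $K/4\le2^j\le4K$ it follows that

$$c_{m,Q}(g)\lesssim_AK^{-1/2}(1+|p_Q|)^{-A}\big(1+K\min_\pm|\omega_Q\mp e_2|\big)^{-A}.$$

At the other scales, $c_{m,Q}(g)\lesssim_A(K+2^j)^{-A}(1+|p_Q|)^{-A}$. With $\tau=\tau(\alpha)$, summation gives $\sum c^\tau\lesssim K^{1-\tau/2}=K^{\alpha\tau}$.

In the other direction, (4) gives $\sum c^2\gtrsim1$. By the estimates above, there is a constant $C_2$ such that half of this sum comes from cells with $|p_Q|\le C_2$ and $\min_\pm|\omega_Q\mp e_2|\le C_2/K$. Since $c\lesssim K^{-1/2}$, those cells alone have $\sum c^\tau\gtrsim K^{\alpha\tau}$. Their hyperplanes pass within $O(1+i/K)=O(1)$ of the origin, so $e^{-V_{m,Q}}\asymp1$ for them.

All these windows have $e^{-V(m)/2}=\delta_i^{u_i'+o(1)}$. The $i$-th packet therefore contributes

$$\Big(\delta_i^{1-u_i'}\,K_i^\alpha\,\delta_i^{u_i'(1-\alpha/r)+o(1)}\Big)^\tau=\delta_i^{\,\tau[1-\alpha(u_i+u_i'/r)]+o(1)}$$

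to $S(\alpha)$. By (11), the series converges when $\alpha I(1/r)<1$ and diverges when $\alpha I(1/r)>1$. Since $1/I(1/r)\le r$, Theorem 2 gives (3). ∎

## 5 The limits of architecture design for scaling

We now prove Theorem 1(a). For a bounded target, consider the set

$$\mathcal K=\Big\{(\alpha,\gamma)\in[0,\infty)\times[0,1):\ \sum(v^{1-\gamma}\ell^\gamma)^{\tau(\alpha)}<\infty\Big\}.$$

It does not depend on the architecture, and it has three properties.

- It is convex, by Hölder's inequality, because $1/\tau(\alpha)$ is affine in $\alpha$.
- It is closed under decreasing $\gamma$, because $v\le\ell$.
- It contains $\{0\}\times[0,1)$, because (5) gives $\sum(v^{1-\gamma}\ell^\gamma)^2\lesssim\sum_me^{-(1-\gamma)V(m)}<\infty$.

Its gauge $G(w)=\inf\{t>0:w/t\in\mathcal K\}$ is therefore sublinear on the closed quadrant and nondecreasing in the second coordinate. It also satisfies $G(0,s)=s\le G(1,s)$.

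Put $I(s)=G(1,s)$. Then $I$ is convex and nondecreasing, $I(s)\ge s$, and $I(s+h)\le I(s)+h$ for $h\ge0$. So $I$ is either infinite everywhere or a profile. Theorem 2 says exactly that $\alpha_k=1/I(1/r)$. ∎

Convexity is a law of diminishing returns. At $s=\frac12,\frac13,\frac14$ it gives, for positive capped slopes,

$$\frac1{\alpha_{\rm GLU}}-\frac1{\alpha_{\rm GQU}}\le\frac12\Big(\frac1{\alpha_{\rm MLP}}-\frac1{\alpha_{\rm GLU}}\Big).$$

If the first gate does not improve the slope on a target, no number of further factors will.

### 5.1 Smooth activations

Replace relu in (1) by SiLU or GELU, and take $k=1$ or $k=2$. This gives two MLPs, SwiGLU and GeGLU. For each of them, define the *polynomial-weight slope* as the supremum of those $\alpha\ge0$ for which $n$ neurons with weights of size $n^{O(1)}$ achieve error $O(n^{-\alpha})$.

**Corollary 4.** *Under the hypotheses of Theorem 2, all four architectures have polynomial-weight slope $\lim_{k\to\infty}\alpha_k(f)=1/I(0)\in[0,\infty]$.*

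*Proof.* Write $\mathrm{act}$ for the activation. Suppose the rate $n^{-\alpha}$ is achieved with weights $O(n^{C_3})$. The function $\mathrm{act}-\mathrm{relu}$ is continuous, and on each half-line it is smooth with exponentially decaying derivatives. Interpolate it on $[-\Lambda,\Lambda]$ by a continuous piecewise polynomial of degree $k-1$ with mesh about $1/\Lambda$ and a knot at 0. Extend by constants. The uniform error is $O(\Lambda^{-k})$.

Substitution produces a network of order $k$ with $O(\Lambda^2n)$ neurons, at distance $O(n^{2C_3+1}\Lambda^{-k})$ from the original. For large $k$ this gives $\alpha_k\ge\alpha/(1+2\varepsilon)$. Hence $\alpha\le\lim_k\alpha_k$.

Conversely, let $0<\alpha<\alpha_k$. Before its splines are inserted, the construction in Section 3 approximates $f$ on $\Omega$ with error $\lessapprox n^{-\alpha}$ by $\lessapprox\Lambda^Cn$ ridge functions. Each is given by some $g_\nu$, or by a unit-frequency sinusoid on $|u|\le\Lambda^5$.

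The function $\phi(u)=\mathrm{act}(u+1)-2\,\mathrm{act}(u)+\mathrm{act}(u-1)$ is Schwartz with integral 1. Fix $\delta>0$ such that $\hat\phi(\delta\xi)\ne0$ for $|\xi|\le4$. Dividing Fourier transforms, we can write each of our univariate functions as $\int\tilde g(b)\phi((u-b)/\delta)\,db$, where $\tilde g$ is uniformly Schwartz or a bounded sinusoid. By Poisson summation, the Riemann sum with step $1/\Lambda$ over $|b|\le\Lambda^6$ has negligible error on the required range.

This gives an MLP with $\lessapprox\Lambda^Cn$ neurons and polynomial weights. An MLP is also a gated network whose second factor is constant. Let $\varepsilon\to0$. ∎

The table lists some slope sequences that are attained by targets of the form (12).

| Profile $I(s)$ | MLP | GLU | GQU | Smooth activation (polynomial weights) |
|---|---|---|---|---|
| $s$ | $2$ | $3$ | $4$ | $\infty$ |
| $\frac12+s$ | $1$ | $6/5$ | $4/3$ | $2$ |
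| $\max\{\frac56,\frac12+s\}$ | $1$ | $6/5$ | $6/5$ | $6/5$ |
| $1$ | $1$ | $1$ | $1$ | $1$ |

## 6 Conclusion

For bounded targets in dimension $d\ge2$ and densities satisfying (2), one convex function determines the capped slopes of all shallow ReLU-gated networks. The advantage that Queiruga found in one dimension can persist far below saturation. It comes from cancelling, in dense regions, the neurons that fit sparse ones. Its size in inverse slope is at most the one-dimensional value $\frac12-\frac13$. With polynomial weights, SiLU and GELU MLPs already achieve everything that extra factors offer, so an advantage of SwiGLU over them cannot be a difference in this slope.

These are asymptotic statements about best approximation in a fixed dimension. They do not address training, depth, unbounded targets or power-law tails. They also do not cover compactly supported inputs, such as the benchmarks in Queiruga (2026).

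## Appendix A: The Limit on Cancellation

We prove Proposition 3. A network corresponds to an exponential sum, and observing the network on a ball corresponds to observing the sum on a cone. The first lemma bounds the sum everywhere by its values on that cone.

**Exponential sums.** Write $\zeta=(\xi,\eta)\in\mathbb R\times\mathbb R^{d-1}$ and $\Gamma_T=\{|\xi|\ge T,\ |\eta|\le|\xi|\}$.

**Lemma 5.** *Let $F(\zeta)=\sum_{l=1}^Mc_le^{-i\zeta\cdot\theta_l}$ with $c_l\in\mathbb C$ and $\theta_l\in\mathbb R^d$. For every $T>0$ and $\zeta_0\in\mathbb R^d$,*

$$|F(\zeta_0)|\lesssim M^r(T+|\zeta_0|)^{r-1/2}\Big(\int_{\Gamma_T}|F(\zeta)|^2|\zeta|^{-2r-d+1}d\zeta\Big)^{1/2},$$

*with a constant depending only on $d$ and $r$.*

*Proof.* First consider a univariate sum $G(\xi)=\sum_{l\le M}c_le^{-i\xi b_l}$, and fix $h>0$. On $\mathbb R/2\pi\mathbb Z$, the points at distance at least $1/M$ from every $hb_l$ have measure at least $2\pi-2$. Mollify the indicator of this set at scale $1/(2M)$ and normalize its mean to 1. The result $W(x)=\sum_\nu W_\nu e^{i\nu x}$ vanishes at every $hb_l$, and $\sum\nu^{2r}|W_\nu|^2\lesssim M^{2r}$.

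Thus $0=\sum_lc_lW(hb_l)=\sum_\nu W_\nu G(-\nu h)$. Since $W_0=1$, Cauchy–Schwarz gives

$$|G(0)|^2\lesssim M^{2r}\sum_{\nu\ne0}\nu^{-2r}|G(\nu h)|^2 .$$

Average over $h\in[L,2L]$. A given $\xi=\nu h$ arises only from $|\xi|/(2L)\le|\nu|\le|\xi|/L$, so

$$|G(0)|^2\lesssim M^{2r}L^{2r-1}\int_{|\xi|\ge L}|G(\xi)|^2|\xi|^{-2r}d\xi .$$

Apply this to $G(\xi)=F(\zeta_0+\xi(1,z))$ with $L=8(T+|\zeta_0|)$, and integrate over $|z|\le\frac12$. The points $\zeta_0+\xi(1,z)$ lie in $\Gamma_T$ and have norm comparable to $|\xi|$. The change of variables is injective with Jacobian $|\xi|^{d-1}$. ∎

**Hyperplane coordinates.** Choose orthonormal coordinates $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. A hyperplane $\omega\cdot x=p$ with $\omega_1\ne0$ is a graph $t=b+a\cdot z$. Write $\theta=(b,a)$. For the network (8), put

$$\mu=k!\sum_{\omega_{i,1}\ne0}c_i\,\omega_{i,1}^r|\omega_{i,1}|^{-1}\delta_{\theta_i}.$$

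For a function $\varphi(\theta)$, let $\tilde\varphi(\omega,p)=\varphi(\theta)/|\omega_1|$, extended by zero to $\omega_1=0$.

Let $\mathcal Rw(\omega,p)$ be the integral of $w$ over the hyperplane, and let $Xw(\theta)=\int w(b+a\cdot z,z)\,dz$. Then $\mathcal Rw=\widetilde{Xw}$ wherever $\omega_1\ne0$. For $w\in C_c^\infty$,

$$\langle y,(-\partial_t)^rw\rangle=k!\sum_ic_i\,\omega_{i,1}^r\,\mathcal Rw(\omega_i,p_i),\qquad\langle\mu,\varphi\rangle=k!\sum_ic_i\,\omega_{i,1}^r\,\tilde\varphi(\omega_i,p_i). \tag{13}$$

The weights $c_i$ can be arbitrarily large. The next lemma shows that their smooth averages cannot.

**Lemma 6.** *Let $y$ be a power network with $n\ge1$ neurons, and let $R_1\ge1$. Suppose $\Phi\in C^\infty(Z)$ is supported in $|p|\le R_1$ and satisfies $\Phi(-\omega,-p)=(-1)^r\Phi(\omega,p)$. Then*

$$\Big|\sum_ic_i\Phi(\omega_i,p_i)\Big|\lesssim(nR_1)^C\|\Phi\|_{C^{r+d+1}}\|y\|_{L^2(B(0,8R_1))}.$$

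*Proof.* Rescale so that $R_1=1$. By an even partition of unity in $\omega$, we may assume $|\omega\cdot e_0|\ge\frac12$ on the support of $\Phi$, for some unit vector $e_0$.

For a small $c>0$, a measure estimate provides a unit vector $e$ within $\frac14$ of $e_0$ such that $|\omega_i\cdot e|\ge c/n$ for all $i$. Take $e$ as the $t$-axis. Then $|a_i|\le n/c$ for all $i$, and $|a|,|b|\le4$ on the support of $\Phi$.

Choose $T\in[5,6]$ at distance at least $1/(4n)$ from every $|b_i|$. Let $\mu'$ be the restriction of $\mu$ to $|b|<T$, and let $F$ be its Fourier transform. Take a cutoff $\kappa_T(t)$ equal to 1 for $|t|\le T-\frac1{8n}$ and to 0 for $|t|\ge T+\frac1{8n}$, with $l$-th derivative $O(n^l)$.

For $|z|\le\delta=c/(8n^2)$ we have $|a_i\cdot z|\le\frac1{8n}$. The cutoff therefore selects exactly the atoms of $\mu'$:

$$F(\xi,\xi z)=\int y(t,z)(-\partial_t)^r\big(\kappa_T(t)e^{-i\xi t}\big)dt .$$

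Plancherel's theorem in $t$ gives

$$\int_{|z|\le\delta}\int_{|\xi|\ge1}|F(\xi,\xi z)|^2|\xi|^{-2r}d\xi\,dz\lesssim n^{2r}\|y\|^2_{L^2(B(0,8))}.$$

Lemma 5, applied on $\Gamma_1$ to $F(\xi,\delta\eta)$, now yields $|F(\zeta)|\lesssim n^C(1+|\zeta|)^r\|y\|_{L^2(B(0,8))}$.

Finally, the sum in the statement equals $\langle\mu',\varphi\rangle$ with $\varphi=\Phi\,|\omega_1|/(k!\,\omega_1^r)$. By parity, this is a well-defined function of $\theta$. Bound the pairing by $\int|F||\hat\varphi|$. ∎

We use the lemma in the following form. Suppose $w$ is smooth and supported in $B(0,O(R))$, and $\varphi$ is smooth and supported in a fixed bounded set. Then

$$\mathcal Rw-\tilde\varphi\ \text{ negligible on }Z\quad\Longrightarrow\quad\langle y,(-\partial_t)^rw\rangle=\langle\mu,\varphi\rangle+O_A(n^{-A})\|y\|_\rho. \tag{14}$$

This follows from (13) with $\Phi=\omega_1^r(\mathcal Rw-\tilde\varphi)$, because (2) gives $\|y\|_{L^2(B(0,O(R)))}\le n^{O(1)}\|y\|_\rho$.

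**Proof of Proposition 3.** Normalize $\|y\|_\rho=1$. By (6), the cells with $|p_Q|>d+2$ contribute negligibly. There are $O(2^{jd})\le n^{O(1)}$ other cells. For each, choose a plate $h_Q$ with parameters in $Q$ and $|\langle y,h_Q\rangle|\ge\frac12c_{m,Q}(y)$. Let $H_Q$ be its hyperplane.

*Step 1: grouping.* The minimum $V_{m,Q}$ is attained at a point where $V\le V(m)$. By (2), that point lies in $B(0,O(R))$. It is also within $O(1)$ of $H_Q$, since $R2^{-j}\to0$.

Group the cells by the lattice point nearest to this minimizer, and by the coordinate of the normal of $H_Q$ that is largest in absolute value. There are $\lessapprox1$ groups, so it suffices to treat one. Move its lattice point to the origin and call the chosen coordinate $t$. The parameters $\theta_Q$ of the $H_Q$ then lie in a fixed bounded set. For every fixed radius $C$,

$$e^{-V_{m,Q}/2}\|y\|_{L^2(B(0,C))}\lessapprox1. \tag{15}$$

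Put $\kappa_Q(\theta)=\kappa(2^j(\theta-\theta_Q)/\Lambda^2)$. On this set the map from plate parameters to $\theta$ is two-to-one, with $O(R)$-Lipschitz inverse branches. So the supports of the $\kappa_Q$ overlap $\lessapprox\Lambda^{2d}$ times.

Let $M_Q$ be the number of atoms of $\kappa_Q\mu$, and let $F_Q$ be its Fourier transform. Then $\sum_QM_Q\lessapprox\Lambda^{2d}n'$. Define

$$E_Q^2=\int_{\Gamma_{2^j}}|F_Q(\zeta)|^2|\zeta|^{-2r-d+1}d\zeta .$$

*Step 2: a plate sees only nearby neurons.* We show that

$$|\langle y,h_Q\rangle|\lessapprox M_Q^rE_Q+n^{-A}\qquad\text{for every }A. \tag{16}$$

Let $\omega$ be the normal of $H_Q$. The transform $\hat h_Q$ is negligible outside the $\Lambda$-neighborhood $\mathcal N$ of $\{\sigma\omega:2^{j-1}\le|\sigma|\le2^{j+1}\}$. On $\mathcal N$, the frequency $\xi$ dual to $t$ satisfies $|\xi|\asymp2^j$.

Choose a fixed $\kappa_1\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $\kappa_1(2^{-j}\xi)=1$ on $\mathcal N$. Define $w_0$ by

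$$\hat w_0=(-i\xi)^{-r}\kappa_1(2^{-j}\xi)\,\hat h_Q.$$

Then $(-\partial_t)^rw_0-h_Q$ is negligible. The function $w_0$ is the convolution of $h_Q$ in $t$ with a Schwartz kernel at scale $2^{-j}$. It is therefore negligible outside

$$\mathcal S=\{x:\ |x-m|\le d+1,\ \operatorname{dist}(x,H_Q)\le\Lambda2^{-j}\}.$$

So $w=\kappa((x-m)/(d+1))\,w_0$ differs negligibly from $w_0$.

The function $\mathcal Rw$ is negligible at hyperplanes that miss $\mathcal S$. By the Fourier slice theorem, it is also negligible at hyperplanes whose normal line misses $\mathcal N$. Every other hyperplane has $|a-a_Q|\lesssim\Lambda2^{-j}$ and $|b-b_Q|\lesssim R\Lambda2^{-j}$, so $\kappa_Q=1$ there for large $n$.

Hence (14) applies with $\varphi=\kappa_QXw$. Up to a negligible error,

$$\langle y,h_Q\rangle=\langle\kappa_Q\mu,Xw\rangle=\frac1{2\pi}\iint(\mathcal F_tw)(\xi,z)\,F_Q(-\xi,-\xi z)\,d\xi\,dz,$$

where $\mathcal F_t$ is the Fourier transform in $t$.

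Apart from a negligible function, $\mathcal F_tw$ is $O(2^{-j(r+1/2)})$ and is supported where $|\xi|\lesssim2^j$ and $|z|\lesssim R$. Lemma 5 gives $|F_Q(\zeta)|\lesssim M_Q^r(2^j+|\zeta|)^{r-1/2}E_Q$. The powers of $2^j$ cancel, and (16) follows.

*Step 3: the $E_Q$ are controlled where the density is largest.* We show that

$$\Big(\sum_QE_Q^2\Big)^{1/2}\lessapprox\Lambda^d\|y\|_{L^2(B(0,C))}+n^{-A}\qquad\text{for every }A. \tag{17}$$

Write $\|u\|_*^2=\int(2^j+|\zeta|)^{2r+d-1}|\hat u|^2$. By duality, it suffices to bound $\langle\mu,\varphi\rangle$ for

$$\varphi=\sum_Q\kappa_Qu_Q,\qquad \hat u_Q\in C_c^\infty(\operatorname{int}\Gamma_{2^j}),\qquad\sum_Q\|u_Q\|_*^2\le1.$$

Such a $\varphi$ has three properties.

- It is supported in a fixed bounded set.
- It satisfies $\|\varphi\|_*\lessapprox\Lambda^d$. When the weight has an even integer exponent, the corresponding bound follows from Leibniz's rule and the overlap bound. Interpolation gives the exponent $2r+d-1$.
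- Its transform is negligible outside $\Gamma'=\{|\xi|\ge2^{j-1},\ |\eta|\le2|\xi|\}$. Indeed, $|\zeta-\zeta'|\gtrsim2^j+|\zeta|+|\zeta'|$ for $\zeta\notin\Gamma'$ and $\zeta'\in\Gamma_{2^j}$, while $\hat\kappa_Q$ decays rapidly at scale $2^j/\Lambda^2$.

Define $\varphi_0$ and a new function $w_0$ by

$$\hat\varphi_0(\xi,\eta)=\kappa\Big(\frac\eta{2\xi}\Big)\big(1-\kappa(2^{2-j}\xi)\big)\hat\varphi(\xi,\eta),\qquad(\mathcal F_tw_0)(\xi,z)=\Big(\frac{|\xi|}{2\pi}\Big)^{d-1}\hat\varphi_0(\xi,\xi z).$$

The multiplier equals 1 on $\Gamma'$, so $\varphi-\varphi_0$ is negligible. The function $w_0$ is Schwartz and vanishes for $|z|>4$. The substitution $\eta=\xi z$ gives

$$Xw_0=\varphi_0,\qquad\|\partial_t^rw_0\|_2\lesssim\|\varphi\|_* .$$

We can also write

$$w_0(t,z)=\kappa(z/2)\int K_j(t-b-a\cdot z)\,\varphi(\theta)\,d\theta,$$

where $\hat K_j(\xi)=(|\xi|/2\pi)^{d-1}(1-\kappa(2^{2-j}\xi))$. Here $K_j=2^{jd}K_0(2^j\cdot)$, and the distribution $K_0$ is smooth and rapidly decaying away from the origin. So $w_0$ is negligible for $|t|\ge C_4$, for a fixed $C_4$.

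Put $w=\kappa(t/C_4)w_0$. We have $\mathcal Rw_0=\tilde\varphi_0$ where $\omega_1\neq0$, and by continuity on all of $Z$. Hence

$$\mathcal Rw-\tilde\varphi=\mathcal R(w-w_0)+\widetilde{\varphi_0-\varphi}.$$

The first term is negligible because $w-w_0$ is. The second is negligible because the derivatives of $\theta$ and of $1/|\omega_1|$ with respect to $(\omega,p)$ grow only polynomially in $\theta$. By (14),

$$|\langle\mu,\varphi\rangle|\lesssim\|y\|_{L^2(B(0,C))}\|\partial_t^rw\|_2+n^{-A},$$

which proves (17).

*Step 4: summation.* Let $\tau=\tau(r)$, so that $r\tau+\tau/2=1$. Hölder's inequality gives

$$\Big(\sum_Q(M_Q^rE_Q)^\tau\Big)^{1/\tau}\le\Big(\sum_QM_Q\Big)^r\Big(\sum_QE_Q^2\Big)^{1/2}.$$

Combine this with (15), (16), (17) and the bound $\sum_QM_Q\lessapprox\Lambda^{2d}n'$. The negligible terms stay negligible after summation, because there are only polynomially many cells. We obtain $\big(\sum_Q\ell_{m,Q}(y)^\tau\big)^{1/\tau}\lessapprox\Lambda^C(n')^r$. ∎
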